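# The Critical Significance Level of the Beta-Context Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract:* The beta-context algorithm of Zambom, Kim and Garcia estimates a variable length Markov chain with $d$ exogenous covariates by pruning a large tree with likelihood ratio tests of level $\gamma_n$. We determine the levels at which it is strongly consistent for all identifiable stationary ergodic models. No moment or mixing condition is imposed, the tree may be infinite, and the coefficients converge almost surely at rate $\sqrt{\log n/n}$. Without a bound on the depth, consistency holds if and only if $\log(1/\gamma_n)$ is $o(n)$ and at least of order $\sqrt n\log n$. With a depth bound $R_n$ between $c\log n$ and $n^{o(1)}$, the critical level is $n^{-2dR_n}$, and the constant 2 is sharp. In particular, the polynomial levels allowed by the original consistency theorem are not sufficient. A depth-dependent correction of the level restores consistency for all of them, with no depth bound.

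## 1. Introduction

A Markov chain of high order has too many parameters to be fitted from a sample of moderate size. Chains with memory of variable length reduce this number by letting the relevant part of the past, the *context*, depend on the past itself. They go back to Rissanen (1983), and Bühlmann and Wyner (1999) developed their statistical theory. Without covariates, penalties and cut-offs of order $\log n$ recover the tree of contexts (Csiszár and Talata (2006), Garivier and Leonardi (2011)), and for finite trees no bound on the depth is needed (Garivier (2006)).

Muenz and Rubinstein (1985) let transition probabilities depend on covariates through logistic regression; see Fokianos and Truquet (2019) for the ergodic theory of such models. Zambom, Kim and Garcia (2019), hereafter ZKG, attached a separate regression to each context and proposed the *beta-context algorithm*. Their Theorem 1 asserts strong consistency when the true tree is finite, the initial tree has order $O(\log n)$, $n\gamma_n\to0$ and $\log(1/\gamma_n)=o(n)$. Rocha and Garcia (2024) extended the algorithm to several sources and referred to the same method of proof.

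That proof treats every null deviance as chi-square. At the deepest nodes, however, the number of parameters diverges and may be comparable to the number of observations. Selection theory in fixed dimension, such as Qian and Wu (2006), does not apply there, and the chi-square approximation can fail (Sur, Chen and Candès (2019)). Chardon, Pathak and Zhivotovskiy (2026) showed that, with $D\ge3$ parameters and $n$ independent responses, the worst-case log-likelihood ratio is of order $D\log(en/D)$. Their result does not settle the behaviour of the algorithm. The sample at a node is selected by earlier responses, the regressors are lags of one stationary process, and each test compares two fitted models.

We prove a consistency theorem that needs neither a finite tree nor a bound on the initial tree, and we show that its conditions on the level are necessary. Two facts explain the thresholds. First, the test for merging two nodes of length $k$ involves about $2dk$ parameters, and each can raise the log-likelihood by about $\log n$, but no more. Second, the minimum count rule of the algorithm by itself keeps the order of the initial tree at $o(\sqrt n)$.

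Two ideas come from Chardon, Pathak and Zhivotovskiy (2026). Lemma 2 extends their hyperplane bound on the Shtarkov (1987) sum to samples selected by the past, and the proof of Theorem 2 b) uses their polynomial designs with rare responses.

Section 2 describes the model and the algorithm and states the consistency theorem. Section 3 shows that its conditions are sharp. The proofs are in the Supplementary Material.

## 2. The Beta-Context Model and Its Estimation

### 2.1 Binary State Space

Let $(Y_t,X_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $Y_t\in\{0,1\}$ and $X_t\in\mathbb R^d$. Let $\mathcal F_t$ be generated by $(Y_i)_{i\le t}$ and the whole covariate process. Thus, as in the likelihood of ZKG, the covariates are strictly exogenous.

Words are written in reverse time. For $u=u_1\cdots u_k$ put $|u|=k$ and $A_t(u)=\{Y_{t-1}=u_1,\dots,Y_{t-k}=u_k\}$. The children of $u$ are $u0$ and $u1$. Let $\Theta_k=\mathbb R^{1+dk}$, with $\Theta_0\subset\Theta_1\subset\cdots$ by appending zeros. Write $z_t=(1,X_{t-1},X_{t-2},\dots)$, truncated as needed, and $\sigma(x)=e^x/(1+e^x)$.

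**Definition 1.** A word $u$ is *sufficient* if, for some $\theta^u\in\Theta_{|u|}$,
$$P(Y_t=1\mid\mathcal F_{t-1})=\sigma(\theta^u\cdot z_t)\quad\text{a.s. on }A_t(u).\tag{2.1}$$
A *context* is a sufficient word with no sufficient proper prefix. The set of contexts is the tree $\tau$. For $u\in\tau$, $h_u$ is the least $h$ with $\theta^u\in\Theta_h$.

**Definition 2.** The process is a *beta-context model* if

(i) $\sum_{u\in\tau}P(A_0(u))=1$, and

(ii) $P(\theta\cdot z_0\ne0)>0$ for every $u\in\tau$ and every nonzero $\theta\in\Theta_{|u|}$.

The tree may be infinite. By (i), the transition probabilities lie in $(0,1)$, so every word has positive probability given the covariates. Condition (ii) then says exactly that each $\theta^u$, $u\in\tau$, is identifiable. An extension of a context is sufficient, and we give it the parameter of that context.

### 2.2 The Beta-Context Algorithm

Fix $s\ge1$, levels $\gamma_n\in(0,1)$, and depth bounds $R_n\in\mathbb N\cup\{\infty\}$ with $R_n\to\infty$. The choice $R_n=\infty$ imposes no bound.

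**Step 1.** Starting from the root, give a node $v$ of length $k-1$ its two children whenever $k\le R_n$ and each child occurs at least $s(1+dk)$ times in $Y_1,\dots,Y_n$. Call the resulting tree $\tau_{\max}$ and its order $r_n$.

Likelihoods are conditional on the first $r_n$ observations. Put
$$\ell_u(\theta)=\sum_{r_n<t\le n}1_{A_t(u)}\{Y_t\,\theta\cdot z_t-\log(1+e^{\theta\cdot z_t})\},\qquad \ell_u^*(h)=\sup_{\theta\in\Theta_h}\ell_u(\theta).$$
The deviances for deleting lag $h$ at $u$, and for merging the children of $v$, are
$$\lambda_u^h=2\{\ell_u^*(h)-\ell_u^*(h-1)\},\qquad \mu_v=2\{\ell_{v0}^*(|v|)+\ell_{v1}^*(|v|)-\ell_v^*(|v|)\}.\tag{2.2}$$
A test rejects when its deviance exceeds the upper $\gamma_n$-quantile of the chi-square law, with $d$ and $1+d|v|$ degrees of freedom respectively. For $|v|=k-1$, the *three tests at $v$* are those based on $\lambda_{v0}^k$, $\lambda_{v1}^k$ and $\mu_v$.

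**Step 2.** For $k=r_n,\dots,1$, replace each pair of sibling leaves $v0,v1$ of length $k$ by $v$ if none of the three tests at $v$ rejects. The final tree is $\hat\tau_n$.

**Step 3.** For each leaf $u$, let $\hat h_u$ be the largest $h\le|u|$ for which $\lambda_u^h$ rejects, or $0$ if there is none. Let $\hat\theta_n^u$ maximize $\ell_u$ over $\Theta_{\hat h_u}$.

This is the procedure of ZKG with the deletion of lags moved to the end, which is possible because the likelihood factorizes over the leaves. We delete lags at every retained leaf, including after a rejected merger, a case that ZKG leave implicit.

### 2.3 Consistency of the Beta-Context Algorithm

The conditions of ZKG are the following.

C1: $n\gamma_n\to0$.

C2: $\log(1/\gamma_n)=o(n)$.

C3: $r_n=O(\log n)$.

We keep C2, and replace C1 and C3 by any one of the next three conditions.

C4: $\liminf_n \log(1/\gamma_n)/(d\,r_n\log n)>2$ almost surely.

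C5: $\liminf_n \log(1/\gamma_n)/(\sqrt n\log n)>0$.

C6: The tests at depth $k$, namely $\lambda_u^h$ with $|u|=k$ and $\mu_v$ with $|v|=k-1$, use the corrected level $\gamma_nn^{-3(dk+4)}$.

Under C4 or C5 the algorithm is unchanged, and C4 holds whenever it holds with $R_n$ in place of $r_n$. Under C6, every sequence $\gamma_n$ satisfying C2 is allowed, even a constant one.

Three lemmas control the initial tree, the deviances under the null hypothesis, and the deviances under the alternative. They hold for every beta-context model. For sufficient $u$, put $\Lambda_u=\ell_u^*(|u|)-\ell_u(\theta^u)$.

**Lemma 1.** For every sample, $r_n<\sqrt{2n}$. Almost surely, $r_n=o(\sqrt n)$.

**Lemma 2.** Almost surely, for all large $n$ and simultaneously for all sufficient $u$,
$$\Lambda_u\le(d|u|+4)\log(8n).$$

**Lemma 3.** For each $u\in\tau$ there is $c_u>0$ such that, almost surely, for all large $n$ and all $\theta\in\Theta_{|u|}$,
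$$\ell_u(\theta^u)-\ell_u(\theta)\ge c_un\min\{\|\theta-\theta^u\|^2,1\}-2\Lambda_u .$$

**Theorem 1.** Consider any beta-context model. Assume C2 and one of C4, C5, C6. Then the following hold with probability 1.

a) For all large $n$, no sufficient word is an internal node of $\hat\tau_n$. Each fixed word that is not sufficient is eventually an internal node. Hence each $u\in\tau$ is eventually a leaf of $\hat\tau_n$, and if $\tau$ is finite, then $\hat\tau_n=\tau$ for all large $n$.

b) For each $u\in\tau$, $\hat h_u=h_u$ for all large $n$.

c) For each $u\in\tau$, $\hat\theta^u_n$ exists for all large $n$, and $\|\hat\theta_n^u-\theta^u\|=O(\sqrt{\log n/n})$.

### 2.4 Finite State Spaces

With $p$ states, (2.1) becomes a multinomial logistic regression with a baseline category, and $\Theta_k=\mathbb R^{(p-1)(1+dk)}$. As in ZKG, all $p$ children of a node are created and merged together. Theorem 1 remains true with the constant 2 in C4 replaced by $p(p-1)$, and the constant 3 in C6 replaced by $p^2-1$. The changes to the proof are given at the end of Section S1.

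## 3. Sharpness of the Conditions

In this section the state space is binary, all tests use the uncorrected level $\gamma_n$, and $d,s\ge1$ are arbitrary. Write $\zeta_t$ for the first coordinate of $X_{t-1}$. We use three sets of transition probabilities, each with $\tau=\{0,1\}$.

| | Probability of $Y_t=1$ after a 0 | Probability of $Y_t=1$ after a 1 |
|---|---|---|
| Model 1 | $\sigma(\zeta_t)$ | $\sigma(-3\zeta_t)$ |
| Model 2 | $\sigma(\zeta_t)$ | $\sigma(\zeta_t)$ |
| Model 3 ($\beta>0$) | $\sigma(\beta\zeta_t)$ | $\sigma(\beta\zeta_t)$ |

**Theorem 2.** Assume $\liminf_n R_n/\log n>0$. In each of the following cases there is a beta-context model of order one, mixing in the sense of ergodic theory, for which $\liminf_nP(\hat\tau_n=\tau)=0$.

a) $R_n=n^{o(1)}$ and $\liminf_n\log(1/\gamma_n)/(dR_n\log n)<2$.

b) $\liminf_n\log(1/\gamma_n)/(\min\{R_n,\sqrt n\}\log n)=0$.

c) C2 fails.

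In a) the covariates have a finite exponential moment. In c), and in a) when $R_n=O(\log n)$, the failure persists when the depth bound is removed, and the resulting $\tau_{\max}$ satisfies C3 almost surely.

Call the algorithm *strongly consistent* for a model if the conclusions of Theorem 1 hold.

**Corollary 1.**

a) Without a depth bound, the algorithm is strongly consistent for every beta-context model if and only if C2 and C5 hold.

b) Without a depth bound, it is strongly consistent for every beta-context model that satisfies C3 almost surely if and only if C2 holds and $\log(1/\gamma_n)/(\log n)^2\to\infty$.

c) Let $c\log n\le R_n=n^{o(1)}$ for some $c>0$, and let $\gamma_n=n^{-adR_n}$. The algorithm is strongly consistent for every beta-context model if $a>2$, and not if $a<2$.

The corollary follows directly from the two theorems. For necessity in b), if the ratio has finite lower limit $K$, apply Theorem 2 a) with $R_n=\lceil(K+1)\log n\rceil$.

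Part b) gives the exact replacement for C1. For example, with $\gamma_n=n^{-2}$ there is a model of order one for which C1–C3 hold and $\hat\tau_n$ is not even weakly consistent. Theorem 1 of ZKG therefore fails in the generality in which it is stated.

These thresholds are worst-case over covariate processes. The covariates in Theorem 2 a) and b) are unbounded and dependent. Theorem 1 also applies to independent or bounded covariates (Rocha and Garcia (2024) assume a compact range), but we do not claim that it is sharp for those classes. For $R_n=n^\alpha$ with $0<\alpha<1/2$, we obtain the order $R_n\log n$ of the critical value of $\log(1/\gamma_n)$, but not its constant.

## References

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Ann. Statist.* **27**, 480–513.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

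Csiszár, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* **52**, 1007–1016.

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* **16**, 109–114.

Fokianos, K. and Truquet, L. (2019). On categorical time series models with covariates. *Stochastic Process. Appl.* **129**, 3446–3462.

Garivier, A. (2006). Consistency of the unlimited BIC context tree estimator. *IEEE Trans. Inform. Theory* **52**, 4630–4635.

Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. *Stochastic Process. Appl.* **121**, 2488–2506.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Muenz, L. R. and Rubinstein, L. V. (1985). Markov models for covariate dependence of binary sequences. *Biometrics* **41**, 91–101.

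Qian, G. and Wu, Y. (2006). Strong limit theorems on model selection in generalized linear regression with binomial responses. *Statist. Sinica* **16**, 1335–1365.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* **29**, 656–664.

Robson, J. M. (1989). Separating strings with small automata. *Inform. Process. Lett.* **30**, 209–214.

Rocha, M. G. and Garcia, N. L. (2024). Predicting dengue outbreaks: a dynamic approach with variable length Markov chains and exogenous factors. arXiv:2410.07374.

Shields, P. C. (1997). String matching bounds via coding. *Ann. Probab.* **25**, 329–336.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23**, 175–186.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* **175**, 487–558.

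Zambom, A. Z., Kim, S. and Garcia, N. L. (2019). Variable length Markov chain with exogenous covariates. arXiv:1912.13063. Later published in *J. Time Series Anal.* (2022). Our statements refer to the 2019 version.

# Supplementary Material

## S1. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** We use the theorem of Fine and Wilf (1965): a word with periods $i$ and $j$ and length at least $i+j-\gcd(i,j)$ has period $\gcd(i,j)$. It is applied as in Robson (1989).

Suppose $r_n=k\ge2$. Then some siblings $v0,v1$ of length $k$ each occur at least $k+1$ times. Suppose that $v0$ has two occurrences at distance $i\le k/2$, and $v1$ has two at distance $j\le k/2$. These words then have periods $i$ and $j$, so $v_{k-i}=0$ and $v_{k-j}=1$. But $v$ has both periods and $|v|\ge i+j-1$, so it has period $\gcd(i,j)$. This is a contradiction.

Hence some word of length $k$ has at least $k+1$ occurrences, pairwise more than $k/2$ apart. This gives $n>k^2/2$.

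For the second claim we use a string matching bound in the spirit of Shields (1997). Let $I_t>0$ be minus the logarithm of the conditional probability, given $\mathcal F_{t-1}$, of the observed value of $Y_t$. For $g\ge1$, the variable $1\{Y_t=Y_{t-g}\}e^{I_t}$ has conditional mean 1, so its product over any interval has mean 1. Apply Markov's inequality to the at most $n^3$ choices of $g$ and interval, and then the Borel–Cantelli lemma. Almost surely, for large $n$,
$$\sum_{t\in T}I_t\le5\log n\tag{S1.1}$$
for every interval $T\subset[1,n]$ whose word has an earlier occurrence in the sample.

The second, fourth, and further even-numbered occurrences found above give at least $k/2$ disjoint such intervals of length $k$. For every $\varepsilon>0$, therefore,
$$\frac k2\Big(k-\frac{5\log n}{\varepsilon}\Big)\le\#\{1\le t\le n:I_t<\varepsilon\}.$$
Since $k\log n=o(n)$, the ergodic theorem gives $\limsup r_n^2/n\le2P(I_0<\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

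**Proof of Lemma 2.** Fix a sufficient word $u$ of length $k$ and an integer $0\le m<n$. Put $D=1+dk$. Define $\Lambda_u^{(m)}$ as $\Lambda_u$, with $m$ in place of $r_n$. Condition on $\mathcal F_m$, which fixes all the $z_t$.

For $\theta\in\Theta_k$, let $Q_\theta$ be the law of a string $(y_{m+1},\dots,y_n)$ generated sequentially as follows. At time $t$ the probability of a 1 is $\sigma(\theta\cdot z_t)$ if the last $k$ symbols spell $u$, and is the true transition probability otherwise. Then $Q_{\theta^u}$ is the conditional law of the data, and $\exp\Lambda_u^{(m)}$ is $\sup_\theta Q_\theta/Q_{\theta^u}$ evaluated at the data. Thus
$$E(e^{\Lambda_u^{(m)}}\mid\mathcal F_m)=\sum_y\sup_\theta Q_\theta(y).$$
By continuity we may restrict $\theta$ to rational vectors.

Generate all the laws $Q_\theta$ from the same independent uniform variables $U_t$, writing a 1 when $U_t$ is below the current probability. The resulting string depends on $\theta$ only through the signs of
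$$\theta\cdot z_t-\sigma^{-1}(U_t),\qquad m<t\le n.$$
Almost surely none of these numbers vanishes. An arrangement of at most $n$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}\binom ni\le(n+1)^D$ cells. So the random set $W$ of all strings produced has at most $(n+1)^D$ elements. Since $Q_\theta(y)\le P(y\in W)$ for each $\theta$,
$$Ee^{\Lambda_u^{(m)}}\le(n+1)^D.$$

It follows that
$$P\{\Lambda_u^{(m)}>D\log(n+1)+k\log4+3\log n\}\le4^{-k}n^{-3}.$$
The sum over all $m$ and $u$ is at most $2n^{-2}$, and the threshold is at most $(dk+4)\log(8n)$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Lemma 3.** Let $\psi(x)=\log(1+e^x)$, and let
$$H(a,b)=\tfrac12\psi(a)+\tfrac12\psi(b)-\psi\big(\tfrac{a+b}2\big)\ge0$$
be the Bhattacharyya distance between the Bernoulli laws with logits $a$ and $b$. With the sum taken over the times that enter $\ell_u$,
$$\ell_u\big(\tfrac{\theta+\theta^u}2\big)=\tfrac12\ell_u(\theta)+\tfrac12\ell_u(\theta^u)+\sum_tH(\theta\cdot z_t,\theta^u\cdot z_t).$$
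The left side is at most $\ell_u(\theta^u)+\Lambda_u$. Hence
$$\ell_u(\theta^u)-\ell_u(\theta)\ge2\sum_tH(\theta\cdot z_t,\theta^u\cdot z_t)-2\Lambda_u.\tag{S1.2}$$

Truncate $z_t$ to $|u|$ lags and put $G_K=E[z_0z_0^\top;A_0(u),\|z_0\|\le K]$. The event $A_0(u)$ has positive probability given the covariates. By Definition 2(ii), the kernels of $G_K$ therefore decrease to $\{0\}$ as $K\to\infty$. Fix $K\ge1$ with $G_K$ positive definite.

By convexity, $H(a,b)$ increases as $a$ moves away from $b$. Also, $\psi''$ is bounded below on compact sets. So there is $c>0$ with $H(a,b)\ge c\min\{(a-b)^2,1\}$ whenever $|b|\le K\|\theta^u\|$. With $\Delta=\theta-\theta^u$, each term of (S1.2) with $\|z_t\|\le K$ is thus at least
$$c\,(\Delta\cdot z_t)^2/\max\{1,K^2\|\Delta\|^2\}.$$
Discard the other terms. By the ergodic theorem and $r_n=o(n)$, the sum of $z_tz_t^\top/n$ over the retained times tends to $G_K$. This gives the bound uniformly in $\Delta$. ∎

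**Proof of Theorem 1.** Let $q_\nu(\gamma)$ be the upper $\gamma$-quantile of $\chi_\nu^2$, and write $\kappa=\log(1/\gamma)$. We use
$$(2-o(1))\kappa\le q_1(\gamma)\le q_\nu(\gamma)\le\nu+2\sqrt{\nu\kappa}+2\kappa.\tag{S1.3}$$
The first inequality is the normal tail estimate as $\gamma\to0$. The last holds for all $\gamma$ by Lemma 1 of Laurent and Massart (2000).

Every word has positive probability, so almost surely each fixed word is eventually an internal node of $\tau_{\max}$. In particular, $r_n\to\infty$. We work on this event and on the events of Lemmas 1–3.

Let $\gamma_{n,k}$ be the level used at depth $k$. Each of C4, C5 and C6 gives an $\varepsilon>0$ such that, for large $n$,
$$\log(1/\gamma_{n,k})\ge(2+\varepsilon)(dk+4)\log n,\qquad 1\le k\le r_n.$$
For C5 this uses Lemma 1. By (S1.3) and C2 we obtain two facts.

- For large $n$ and all $k\le r_n$, the critical values at depth $k$ exceed $4(dk+4)\log(8n)$.
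- For each fixed $k$, the critical values at depth $k$ are $o(n)$.

a) Let $v$ be sufficient, with $|v|=k-1<r_n$. Its children share the parameter $\theta^v\in\Theta_{k-1}$, so
$$\lambda_{v0}^k\le2\Lambda_{v0},\qquad\lambda_{v1}^k\le2\Lambda_{v1},\qquad\mu_v\le2\Lambda_{v0}+2\Lambda_{v1}.\tag{S1.4}$$
By Lemma 2, for large $n$ none of these tests rejects, simultaneously for all such $v$. Induction from the deepest level shows that no sufficient word remains internal.

Now fix a word $v$ that is not sufficient. By Definition 2(i), the events $A_0(w)$ for contexts $w$ extending $v$ cover $A_0(v)$ up to a null set. These contexts cannot all have the same parameter in $\Theta_{|v|}$, since $v$ would then be sufficient. So there are two of them, $w$ and $w'$, possibly equal, such that
$$\inf_{\theta\in\Theta_{|v|}}\max\{\|\theta-\theta^w\|,\|\theta-\theta^{w'}\|\}>0.$$

Let $S$ be the smallest complete tree rooted at $v$ that has $w$ and $w'$ as leaves. It is finite and does not depend on $n$. The three deviances at an internal node $x$ of $S$ add up to
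$$2\{\ell^*_{x0}(|x|+1)+\ell^*_{x1}(|x|+1)-\ell^*_x(|x|)\}.$$
Summing over $x$ and telescoping gives
$$2\inf_{\theta\in\Theta_{|v|}}\ \sum_{y\text{ leaf of }S}\{\ell_y^*(|y|)-\ell_y(\theta)\}.$$
Every summand is nonnegative. Lemmas 2 and 3, applied to $w$ and $w'$, show that the infimum is at least $cn$ for some $c>0$ and all large $n$. So one of these finitely many tests rejects. The node at which it rejects stays internal, and hence so does $v$.

b) If $h>h_u$, then $\lambda_u^h\le2\Lambda_u$, and the test eventually does not reject. If $h_u\ge1$, then $\theta^u$ is at positive distance from $\Theta_{h_u-1}$. Lemmas 2 and 3 give $\lambda_u^{h_u}\ge cn$ for some $c>0$, so this test eventually rejects.

c) By Lemmas 2 and 3, there is $C$ such that, for large $n$, $\ell_u(\theta)<\ell_u(\theta^u)$ whenever $\|\theta-\theta^u\|>C\sqrt{\log n/n}$. The maximum over $\Theta_{h_u}$ is therefore attained, and every maximizer lies within this distance of $\theta^u$. ∎

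**The case of $p$ states.** Lemma 1 is unchanged, using any two siblings.

In Lemma 2, generate the response after $u$ as the state $j$ that maximizes $\theta_j\cdot z_t+\Gamma_{tj}$, where the $\Gamma_{tj}$ are independent standard Gumbel variables. This gives the multinomial logistic law. The string is now determined by a cell of an arrangement of at most $n\binom p2$ hyperplanes in dimension $(p-1)(1+dk)$. With weights $(2p)^{-k}$ in the union bound, we get
$$\Lambda_u\le(p-1)(d|u|+4)\log(2p^3n).$$

In Lemma 3, take $\psi(x)=\log(1+\sum_je^{x_j})$ on $\mathbb R^{p-1}$. Its Hessian is positive definite, and $H(a,b)$ increases along rays from $b$, so the same argument applies.

Finally, the bound on $\mu_v$ in (S1.4) has $p$ terms. This gives the constant $p(p-1)$ in C4, and $p^2-1>p(p-1)$ suffices in C6.

## S2. Proof of Theorem 2

Write $\kappa_n=\log(1/\gamma_n)$ and $Z_t=X_{t-1}$, so that $\zeta_t$ is the first coordinate of $Z_t$. For a) and b) we construct finite strings of covariates on which the larger model of some test fits perfectly and the smaller model does not. Lemma 4 bounds the fit of the smaller model. Lemma 5 places the strings in a stationary process.

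**Lemma 4.** Let $J\ge D\ge1$ and $w_i=(1,i/J,\dots,(i/J)^{D-1})$ for $1\le i\le J$. There is $\eta=\eta(D,J,n)\in(0,1)$ with the following property. Suppose that a sample in $\mathbb R^D$ contains

- both $w_i$ and $-w_i$ with response 0, for at least $D$ values of $i$, and
- $N\le n$ points of sup-norm at most $\eta$, of which $m\ge1$ have response 1.

Then every logistic regression with an affine predictor has log-likelihood at most $-m\{\log(N/m)-2\}$.

*Proof.* Any $D$ of the $w_i$ are linearly independent. So there is $\rho\in(0,1]$ such that $\max_i|\phi\cdot w_i|\ge\rho\|\phi\|_1$ for all $\phi$, where the maximum is over any set of $D$ indices. Put $\eta=\rho/(2n+1)$.

Consider a predictor $\alpha+\phi\cdot x$. Since $m\log(N/m)\le n$, we may assume that its negative log-likelihood is at most $n$. The points $\pm w_i$ then give $\alpha+\rho\|\phi\|_1\le n$. One of the $N$ points with response 1 gives $\alpha+\eta\|\phi\|_1\ge-n$. Hence $\eta\|\phi\|_1\le1$, and the predictor is within 1 of $\alpha$ on the $N$ points.

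On those points, its negative log-likelihood is at least that of the constant predictor $\alpha-1$, minus $2m$. Every constant predictor has negative log-likelihood at least $m\log(N/m)$ there. ∎

A *block* is a possibly random string of values of $Z_t$, of nonrandom length.

**Lemma 5.** Take the transition probabilities of Model 1 or Model 2, and let $c>0$. Suppose that for infinitely many $n$ we have an integer $k$ with $c\log n\le k\le R_n$, and a block of length $b=o(n)$. Suppose that, when the chain is driven by the block from either initial state, the following hold with probability tending to 1.

(E1) There is a 1 among the first two responses and among the last two.

(E2) A 1 followed by $k$ zeros occurs at least $s(1+dk)$ times.

(E3) One of the three tests at $0^{k-1}$ rejects at level $\gamma_n$, when computed from the transitions that lie in the block together with their $k$ preceding responses.

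Then there is a mixing beta-context model with these transition probabilities for which $\liminf_nP(\hat\tau_n=\tau)=0$, with or without the depth bound.

*Proof.* Choose a subsequence $(n_j,k_j,b_j)$ such that
$$\sum_jb_j/n_j\le\tfrac14,\qquad n_{j+1}\ge2^jn_j,\qquad k_j\ge20\sum_{i<j}b_i.$$
For each $j$, independently, take a stationary renewal process on $\mathbb Z$ whose gaps are $n_j$ or $n_j+1$ with equal probability. At each renewal start an independent copy of the $j$th block, called a copy of *level* $j$.

Almost surely each time is covered by finitely many copies, and the one of highest level determines $Z_t$. A time covered by no copy is *free*. At free times let the $Z_t$ be independent and uniform on $[B,B+1]^d$, where $B>4/c$. Generate $Y_t$ by comparing its transition probability with an independent uniform variable $U_t$.

The age of each renewal process is a finite irreducible aperiodic Markov chain. All other randomness can be supplied by i.i.d. sequences indexed by time. The system of inputs is therefore mixing. A given time is free with probability at least $3/4$, and at a free time with $U_t<\sigma(-3B-3)$ we have $Y_t=1$ whatever $Y_{t-1}$ is. Such times occur arbitrarily far in the past. So $(Y,X)$ is a well-defined stationary function of the inputs, and it is mixing. The free times ensure Definition 2(ii) and $\tau=\{0,1\}$.

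Consider an interval of length $l\ge k_j/2$ that meets no copy of level $j$ or higher. The number of covered times in it is at most
$$\sum_{i<j}b_i(l/n_i+2)\le l/4+l/5<l/2.\tag{S2.1}$$

Let $n=n_j$ and $k=k_j$. With probability tending to 1, the interval $[1,n]$ meets exactly one copy of level $j$, and that copy lies in $(\sqrt{2n},n]$. The probability that $[1,n]$ meets a higher level is at most $\sum_{i>j}(n_j+b_i)/n_i\to0$.

Condition on such a configuration. At a free time, a 0 is followed by a 0 with probability at most $e^{-B}$. By (S2.1), the probability of $\lceil k/2\rceil$ consecutive zeros in $[1,n]$ outside the copy is at most $ne^{-B(k/4-1)}\to0$.

If there is no such run and (E1) holds, every transition with past $0^{k-1}$ lies in the copy, together with its $k$ preceding responses. All these times exceed $r_n$, by Lemma 1. Hence the three deviances at $0^{k-1}$ are those of (E3).

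By (E2), the words $0^i$ and $0^{i-1}1$ satisfy the count rule for all $i\le k$, so $0^{k-1}$ is internal in $\tau_{\max}$. By (E3), it stays internal in $\hat\tau_n$. ∎

**Proof of Theorem 2 a).** Choose $\varepsilon\in(0,1)$ such that $\kappa_n\le(2-\varepsilon)dR_n\log n$ for infinitely many $n$, and consider only these $n$. Use Model 1 and put
$$\delta=\varepsilon/5,\quad k=R_n,\quad v=0^{k-1},\quad D=d(k-2)-1,\quad L=(1-\delta)\log n,\quad M=\lceil n^{1-\delta/2}\rceil.$$
Take $w_i$ and $\eta$ from Lemma 4 with $J=D$. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$.

*The block.* We use three kinds of steps, written $+$, $-$ and $?$. They have $\zeta_t=2\log n$, $-2\log n$ and $-L$ respectively, and all other coordinates zero. With high probability a $+$ switches the state and a $-$ keeps it, and we call these steps *forced*. A step $?$ is a *query*. It switches state 0 with probability $\sigma(-L)$, and state 1 with probability $\sigma(-3L)$.

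A *slot* of type $a\in\{0,1\}$ with *mark* $\xi=(\xi_0,\dots,\xi_D)\in[-1,1]^{D+1}$ is the string, in time order,
$$+\ +\ \underbrace{-\ \cdots\ -}_{k-1-a}\ ?$$
with $\xi$ added to the $d(k-2)$ covariate values of the last $k-2$ minus steps. Each slot is followed by a *spacer* of $k$ pairs, each equal to $++$ or $--$ according to an independent fair coin. Spacers are needed only for C3.

For $a\in\{0,1\}$ and $1\le i<D$, the *scan* $(a,i)$ consists of $M$ slots of type $a$, with marks
$$\big(a,\ \eta(e_i+xe_D/M)\big),\qquad x=1,\dots,M,$$
followed by a single $+$. The *guards* are the $4D$ slots of type $1-a$ with marks $(a,\pm w_i)$, for $a\in\{0,1\}$ and $1\le i\le D$.

The block consists of all scans, then all guards, then $++$. Its length is $n^{1-\delta/2+o(1)}$.

*The responses.* With probability tending to 1, all of the following hold.

1. Every forced step acts as intended. Each fails with probability at most $en^{-2}$.
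2. No query switches state 1. The total failure probability is at most $ne^{-3L}\to0$.
3. Each scan $(a,i)$ entered in state 0 has its first switching query at an index $x_{a,i}\in[n^{1-2\delta},M]$. The failure probability per scan is at most $n^{-\delta}+\exp(-n^{\delta/2}/2)$, and there are $n^{o(1)}$ scans.
4. No guard query switches the state. The total failure probability is at most $4De^{-L}\to0$.

On this event, spacers preserve the state. A slot of type $a$ entered in state 0 produces a 1 and then $k-a$ zeros, so its query has past $va$. A slot entered in state 1 is left in state 1, and its query does not have past $v$.

Every scan is thus in state 1 before its final $+$, and is left in state 0. So all scans except possibly the first, and all guards, are entered in state 0. Conditions (E1) and (E2) follow.

*The children fit perfectly.* The transitions with past $va$ are of three kinds:

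- forced steps, with response 1 exactly when $\zeta_t>0$;
- guard queries with $\xi_0=1-a$, with response 0;
- queries $x\le x_{a,i}$ of the scans $(a,i)$ entered in state 0, with response 1 exactly when $x=x_{a,i}$.

At a query, the mark is an affine function of $(Z_{t-1},\dots,Z_{t-k+2})$, the same function for both types. Use it to define $\xi$ at all times. The following are then predictors with parameters in $\Theta_{k-1}$:
$$F_1=\zeta_t+L,\qquad F_2=(2a-1)(\xi_0-a),\qquad F_3=M\xi_D-\sum_i(x_{a,i}-\tfrac12)\xi_i,$$
where the sum runs over the scans $(a,i)$ entered in state 0.

The function $F_1$ has the correct strict sign on forced steps and vanishes on queries. The function $F_2$ equals $-1$ on the guard queries and vanishes on the scan queries. On the scan queries, $F_3=\eta(x-x_{a,i}+\frac12)$ has the correct strict sign. So $K^2F_1+KF_2+F_3$ strictly separates the responses for large $K$. Scaling it up gives
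$$\ell^*_{v0}(k-1)=\ell^*_{v1}(k-1)=0.$$

*The parent does not.* For each $a$, consider the queries with past $v$ and $\xi_0=a$. On them, any predictor with parameter in $\Theta_{k-1}$ is an affine function of $(\xi_1,\dots,\xi_D)$. Lemma 4 applies with $m\ge D-2$ and $N/m\ge n^{1-2\delta}$. The two sets of queries are disjoint, so
$$\mu_v\ge4(D-2)\{(1-2\delta)\log n-2\}=(4-8\varepsilon/5-o(1))\,dk\log n.$$
By (S1.3), the critical value is at most $(4-2\varepsilon+o(1))dk\log n$. This proves (E3), and Lemma 5 gives the model.

*Moments.* Level $j$ covers a given time with probability at most $n_j^{-\delta/2+o(1)}$, and its covariates are bounded by $2\log n_j+1$. Since $n_j$ grows at least geometrically, $E\exp(\delta\|X_0\|_\infty/8)<\infty$.

*Condition C3.* Suppose that $k_j=O(\log n_j)$, and remove the depth bound. For an arbitrary large sample size $n$, let $j$ be the largest index with $n_j\le n^2$. Then $k_j=O(\log n)$. Since $\sum_i(\sqrt{n_i}+b_i)/n_i<\infty$, almost surely only finitely many levels $i$ meet $[1,\sqrt{n_i}]$. So for large $n$, no level above $j$ meets $[1,n]$.

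Condition on renewal processes for which no level above $j$ meets $[1,n]$. Call a time *open* if it is free or is the first step of a spacer pair of level $j$. At an open time, each response has conditional probability at most $1-c'$ given the earlier values of $(Y_t,Z_t)$, where $c'=\sigma(-3B-3)$.

Any subinterval of $[1,n]$ of length $12k_j$ contains $6k_j$ consecutive times that are all inside one copy of level $j$, or all outside such copies. In the first case they contain a whole spacer. In the second case (S2.1) applies. Either way, there are at least $k_j$ open times.

Take $l=\lceil C\log n\rceil\ge12k_j$. Every subinterval of length $l$ has at least $l/24$ open times. The probability that some word of length $l$ occurs twice is thus at most $n^2(1-c')^{l/24}$, which is summable for large $C$. Every node of $\tau_{\max}$ occurs at least twice, so $r_n=O(\log n)$ almost surely. ∎

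**Proof of Theorem 2 b).** Consider a sequence of $n$ along which
$$\varepsilon_n^2:=\kappa_n/(\min\{R_n,\sqrt n\}\log n)\to0,$$
and put $k=\lfloor\min\{R_n,\max(\varepsilon_n\sqrt n,n^{1/4})\}\rfloor$. Then $c\log n\le k\le R_n$ for some $c>0$, $k=o(\sqrt n)$, and $\kappa_n=o(k\log n)$.

Use Model 2, in which the responses are independent given the covariates. Define $L$, $M$ and $J$ by
$$\sigma(-L)=1/(3\sqrt n),\qquad M=\lceil k\sqrt n\rceil,\qquad J=2\lceil s(1+dk)\rceil.$$
Take $w_i$ and $\eta$ from Lemma 4 with $D=k-1$.

Put $g(t)=(t/M)^{k-3}$. By the Vandermonde determinant, the shifts $g(t-l)$, $1\le l\le k-2$, span the polynomials of degree at most $k-3$. So for large $k$ and each $S\subset\{1,\dots,M\}$ with $|S|\le0.4k$, there is $\phi^S\in\mathbb R^k$ with $\phi^S_0=\phi^S_{k-1}=1$ and
$$\sum_{l=0}^{k-1}\phi^S_l\,g(t-l)=\frac12-\prod_{x\in S}(t-x)^2.\tag{S2.2}$$
There are finitely many such $S$. Choose $\omega\in(0,1/n)$ with $\omega\|\phi^S\|_1\le1/2$ for all of them.

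*The block.* Only the first coordinate is nonzero. The block starts with a step $+$, that is, $\zeta_t=2\log n$. It continues with $2J$ short segments and one long segment, each followed by a $+$.

- There is one short segment for each $i\le J$ and each sign. It has $k+1$ steps. The values of $\zeta_t+L$ are $0$, then $-1$, then the coordinates of $\pm\omega w_i$ in reverse order.
- The long segment has $M$ steps. Numbering them $t=1,\dots,M$, we set $\zeta_t+L=\omega\eta g(t)$.

The total length is $O(k^2)+M=o(n)$.

*The responses.* Let $S$ be the set of positions in the long segment with response 1. With probability tending to 1, all of the following hold.

1. Every $+$ gives a 1, and the last step of every short segment gives a 0. The total failure probability is $O(k/\sqrt n)$.
2. For at least $J/2$ values of $i$, both short segments contain only zeros. Each $i$ fails with probability $O(k/\sqrt n)$, so Markov's inequality applies.
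3. We have $0.3k\le|S|\le0.4k$. This follows from Chebyshev's inequality, since $E|S|=(1/3+o(1))k$.
4. At most $k/20$ elements of $S$ are among the first $k$ positions or within $k$ steps after another element. Their expected number is $O(k^2/\sqrt n)=o(k)$.

Conditions (E1) and (E2) follow. Let $N$ be the number of steps of the long segment with past $u=0^k$, and let $m$ be the number of these with response 1. Then $k/4\le m\le0.4k$ and $N\ge M-k-k|S|\ge M/2$. So $N/m\ge\sqrt n$.

*With $k$ lags the fit is perfect.* Consider the predictor $F_t=\sum_{l=0}^{k-1}\phi^S_l(\zeta_{t-l}+L)$, whose parameter is in $\Theta_k$. The transitions with past $u$ are of three kinds.

- At the last step of a short segment, the response is 0 and $F_t\le-1+\frac12$.
- At a $+$, the response is 1 and $F_t\ge2\log n+L-\frac12$.
- In the long segment, $F_t$ is $\omega\eta$ times (S2.2), which is positive on $S$ and negative at the other positions.

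So $F_t$ strictly separates the responses, and $\ell^*_u(k)=0$.

*With $k-1$ lags it is not.* Apply Lemma 4 in the coordinates $(\zeta_{t-l}+L)/\omega$, $0\le l\le k-2$. The short segments supply both points $\pm w_i$ for at least $J/2\ge D$ values of $i$. The long segment supplies the $N$ points of sup-norm at most $\eta$. Hence
$$\lambda_u^k\ge\frac k2\Big(\frac12\log n-2\Big).$$
By (S1.3), the critical value is at most $2d+3\kappa_n=o(k\log n)$. This proves (E3), and Lemma 5 applies. ∎

**Proof of Theorem 2 c).** Choose $\beta>0$ such that $\kappa_n\ge2\beta n$ for infinitely many $n$. Use Model 3 with i.i.d. covariates uniform on $[-1,1]^d$.

By Lemmas 1 and 2 and (S1.4), the deviances of the three tests at all nodes other than the root are uniformly $O(\sqrt n\log n)$. Replacing the true parameter by zero changes each term of the log-likelihood by at most $\beta$. So each of the three deviances at the root is at most
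$$2\Lambda_0+2\Lambda_1+2\beta n=(2+o(1))\beta n.$$
Along the chosen sequence, all critical values are at least $(4-o(1))\beta n$, by (S1.3). Almost surely, therefore, $\hat\tau_n$ consists of the root alone for all large $n$ in that sequence, with or without a depth bound.

Finally, $I_t$ is bounded away from zero in this model, so (S1.1) gives C3. ∎
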